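\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\es}{\varnothing}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\uS}{\underline{S}}

\title[Leaf stripping is not persistent]{Leaf Stripping Is Not Persistent:\\ A Law of the Iterated Logarithm for the Rank of the Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Leaf stripping searches for the root of a uniform attachment tree by deleting all leaves, round after round. For each large $n$, the root of the tree of size $n$ is likely to be among a bounded number of last survivors. We show that no bounded number works for all $n$ at once as the tree grows, however the number of rounds is chosen. Almost surely, the number of vertices that must be kept has upper envelope $\log\log n+\Theta((\log\log n)^{1/e})$. For the algorithm of Addario-Berry, Brandenberger, Briend, Broutin and Lugosi with a fixed parameter, the size of the output has upper envelope $\log\log n+\Theta((\log\log n)^{1/(e+1)})$. The implied constants may be random. We also show that every vertex is the sole last survivor infinitely often.
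\end{abstract}

\maketitle

\section{Introduction}

The study of root finding in randomly grown trees began with Haigh \cite{Haigh}. Bubeck, Devroye and Lugosi \cite{BDL} proved that the root of a uniform attachment tree can be placed, with probability $1-\varepsilon$, in a set whose size depends on $\varepsilon$ alone. The smallest possible size is now known to be $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$; see \cite{BDL,AFKLT}.

We consider the whole growth process $(T_n)_{n\ge1}$. The tree $T_1$ has the single vertex $1$, called the root, and $T_{n+1}$ is formed by joining vertex $n+1$ to a uniformly random vertex of $T_n$. For a tree $T$, let $T^{(h)}$ be the set of vertices left after $h$ rounds of \emph{leaf stripping}, where a round deletes every vertex of current degree at most one. Addario-Berry, Brandenberger, Briend, Broutin and Lugosi \cite{ABBBL} studied the confidence set
\[
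R_k(T_n)=T_n^{(m_n-k)},\qquad m_n=\Big\lceil e\log n-\frac32\log\log(n+1)\Big\rceil .
\]
They showed that, for a suitable $k$ of order $\log(1/\varepsilon)$ and each large $n$, with probability at least $1-\varepsilon$ this set contains the root and has size at most a power of $1/\varepsilon$. In particular, the \emph{stripping rank} of the root,
\[
\rho_n=\min\big\{|T_n^{(h)}| : h\ge 0,\ 1\in T_n^{(h)}\big\},
\]
is a tight sequence of random variables.

Several other methods have a stronger property, known as \emph{persistence}. Jog and Loh \cite{JL} proved that the centroid of $T_n$ eventually stops moving, as does the set of the $K$ most Jordan-central vertices; see also \cite{BB}. Coll Josifov, Devroye and Lugosi \cite{CDL} compared five centrality measures. For Jordan, rumor and betweenness centrality the rank of the root is eventually constant, so that a confidence set of bounded size is valid for all $n$ simultaneously. For closeness and degree centrality the rank is not even tight. The last survivor of leaf stripping is the center of the tree in the sense of eccentricity. This center was shown to persist in two discrete-time infection models on regular trees by Pattathil, Karamchandani and Shah \cite{PKS}.

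Our aim is to show that the guarantee of \cite{ABBBL} cannot be made simultaneous in $n$, and to determine to second order how large the confidence set must then be.

\begin{thm}\label{thm:rank}
Almost surely,
\[
0<\limsup_{n\to\infty}\frac{\rho_n-\log\log n}{(\log\log n)^{1/e}}<\infty .
\]
\end{thm}

The lower bound applies to every way of choosing the number of rounds, even one that knows the root. Almost surely, any choice that retains the root for all large $n$ retains more than $\log\log n$ vertices infinitely often. The upper bound is attained by a simple rule: stop as soon as at most $\log\log n+f(n)(\log\log n)^{1/e}$ vertices remain. If $f(n)\to\infty$, this rule almost surely errs for only finitely many $n$. If $f(n)\to0$, it almost surely errs for infinitely many.

The sets $R_k(T_n)$ have the same leading behaviour, with a different exponent in the second term.

\begin{thm}\label{thm:size}
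For each fixed $k\in\N$, almost surely,
\[
0<\limsup_{n\to\infty}\frac{|R_k(T_n)|-\log\log n}{(\log\log n)^{1/(e+1)}}<\infty .
\]
\end{thm}

Since $1/(e+1)<1/e$, the two theorems together imply that $R_k(T_n)$ also misses the root infinitely often. Finally, the center visits every vertex again and again.

\begin{thm}\label{thm:center}
Almost surely, for every $v\in\N$ there are infinitely many $n$ such that the last nonempty set in the sequence $(T_n^{(h)})_{h\ge0}$ is $\{v\}$.
\end{thm}

\noindent{\bf Remarks.}
\begin{itemize}
\item The height of $T_n$ is governed by the minimum of a branching random walk \cite{AF}. The almost sure fluctuations of such minima were discovered by Hu and Shi \cite{HS} and refined in \cite{AS,Hu1,Hu2}. They make the height exceed $m_n$ by about $\log\log n$ from time to time. This known phenomenon is the source of Theorem~\ref{thm:center} and of the leading term in our lower bounds. It does not give the upper bounds, since the surviving tree may branch. Nor does it give the second terms: by \cite{Hu1}, the excess height is eventually at most $\log\log n+O(\log\log\log n)$.
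\item Here is an informal explanation of the exponents. Write $L=\log\log n$. The largest surviving sets consist of many long paths, grown from $\ell$ early vertices. Each path costs a factor of about $e^k\ell^{-e}$ in probability, on top of a factor $1/e$ per vertex. A total length $L$ can be shared among the paths in about $(L/\ell)^\ell$ ways. The balance is at $\ell\asymp(e^kL)^{1/(e+1)}$. For the rank, $k$ is also free: the root is removed $k$ rounds early a fraction $\exp(-\Theta(e^k))$ of the time. The best choice is $e^k\asymp\ell\asymp L^{1/e}$.
\item We do not identify the values of the two upper limits, nor decide whether they are deterministic.
\end{itemize}

\subsection{Notation}
Logarithms are natural, $x_+=\max(x,0)$, and $\N=\{1,2,\dots\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Generations and numbers of rounds are integers. Throughout, $N$ ranges over the powers of two, and
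\[
L=\log N,\qquad r=\lceil N^{1/3}\rceil,\qquad t_N(x)=\frac{x+\frac32L}{e},\qquad \Lambda_k=(e^kL)^{1/(e+1)}
\]
for real $x$ and $k$. Note that $\sum_N L^{-2}<\infty$. In an almost sure statement, the constants in $O(\cdot)$ and the threshold in ``for all large $N$'' may be random.

\section{Preliminaries}

\subsection{Embedding in continuous time}
Let $\U=\bigcup_{j\ge0}\N^j$ be the Ulam--Harris tree, with root $\es$. For $u\in\U$, write $|u|$ for its generation, $u_i$ for its ancestor in generation $i$, and $\U_u$ for the set consisting of $u$ and its descendants. The children of $u$ are $u1,u2,\dots$, and we call the children of the root $o_1,o_2,\dots$.

Define birth times by $B(\es)=0$ and by letting $(B(ui)-B(u))_{i\ge1}$ be the points of a rate one Poisson process on $(0,\infty)$, independently for each $u$. The successive states of $\cT(t)=\{u:B(u)\le t\}$ form the process $(T_n)$. The size $|\cT(t)|$ is a Yule process. It is geometric with mean $e^t$, and $\log|\cT(t)|-t$ has an almost surely finite limit. So almost surely, with $n=|\cT(t)|$,
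\begin{equation}\label{eq:time}
\log\log n=\log t+o(1),\qquad m_n=et-\tfrac32\log t+O(1).
\end{equation}
We will \emph{split the process at time $s$} as follows. Each $v\in\cT(s)$, together with its children born after time $s$ and all their descendants, forms a copy of the process started at time $s$. These copies are vertex-disjoint, and are independent given $\cT(s)$.

Let $H_v(t)$ be the height of the subtree of $\cT(t)$ rooted at $v$, with $H_v(t)=-\infty$ if $B(v)>t$, and put $H=H_\es$. Define
\[
A(t,h)=\{v:H_v(t)\ge h\},\qquad g(t)=\max\{h:\es\in\cT(t)^{(h)}\},
\]
and write $\rho(t)$ for the stripping rank of the root in $\cT(t)$. The set $A(t,h)$ is closed under taking ancestors. It increases with $t$ and decreases with $h$.

\begin{lem}\label{lem:det}
We have $\cT(t)^{(h)}\subseteq A(t,h)$ and $|A(t,h)\setminus\cT(t)^{(h)}|\le(h-g(t))_+$. In particular, $\rho(t)=|A(t,g(t))|$.
\end{lem}
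\begin{proof}
By induction on $h$, a vertex survives $h$ rounds if and only if two edge-disjoint paths of length $h$ start from it. At most one of these uses the edge to its parent, which gives the inclusion.

If neither of $v,v'\in A(t,h)$ is an ancestor of the other, then both survive, since a second path from $v$ runs through $v'$. Hence $A(t,h)\setminus\cT(t)^{(h)}$ has at most one vertex in each generation. Also, from any $v\ne\es$ there is a path of length $|v|+g(t)$ through the root. So a vertex of $A(t,h)$ that does not survive has $|v|<h-g(t)$; for $v=\es$ this holds by the definition of $g(t)$.
\end{proof}

\subsection{Estimates for the branching random walk}
Set $V(u)=eB(u)-|u|$, let $\cF_j=\sigma(V(u):|u|\le j)$, and define
\[
M_j=\min_{|u|=j}V(u),\qquad W_j=\sum_{|u|=j}e^{-V(u)},\qquad D_j=\sum_{|u|=j}V(u)e^{-V(u)} .
\]
We write $M_j(v)$, $W_j(v)$, $D_j(v)$ for the same expressions with $u$ restricted to $\U_v$. A superscript $v$ refers instead to the copy of the process with birth times $B^v(u)=B(vu)-B(v)$. From the definitions,
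\begin{gather}
H_v(t_N(x))\ge h\iff M_h^v\le\tfrac32L+x-h-eB(v),\label{eq:dict}\\
D_j(v)=e^{-V(v)}D^v_{j-|v|}+V(v)W_j(v).\label{eq:Dsplit}
\end{gather}

Let $(S_i)$ be a random walk whose steps are distributed as $\mathrm{Exp}(1)-1$, started from $x$ under $\P_x$ and from $0$ under $\P$. Put $\uS_j=\min_{i\le j}S_i$. The vectors $(B(u_1),\dots,B(u_j))$, $|u|=j$, have as their mean measure the Lebesgue measure on $\{0<b_1<\dots<b_j\}$. This gives the many-to-one formula: for $\theta>0$ and $f\ge0$,
\begin{equation}\label{eq:mto}
\E\sum_{|u|=j}f\big((B(u_i)/\theta-i)_{i\le j}\big)=(e\theta)^j\,\E\big[e^{S_j}f((S_i)_{i\le j})\big].
\end{equation}
The case $\theta=1/e$ describes $V$. We also count pairs of vertices with a given last common ancestor $w$. Given $\cF_{|w|}$, the mean measure of the two lines of descent from $w$ is the product of their separate mean measures. This is the Mecke formula for the Poisson process of children of $w$.

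Applying \eqref{eq:mto} at the first passage below $-\beta$ gives
\begin{equation}\label{eq:inf}
\P\{\inf\nolimits_u V(u)<-\beta\}\le e^{-\beta}\qquad(\beta\ge0).
\end{equation}
We use three further known facts. First, for $x,y\ge0$ and $j\ge0$,
\begin{equation}\label{eq:ballot}
\P_x\{\uS_j\ge0\}\le\frac{C(1+x)}{(j+1)^{1/2}},\qquad
\P_x\{\uS_j\ge0,\ y\le S_j\le y+1\}\le\frac{C(1+x)(1+y)}{(j+1)^{3/2}};
\end{equation}
see \cite{AS} or \cite[Section 3]{Mallein}. Second, $D_j$ converges almost surely to a limit $D_\infty\in(0,\infty)$; see \cite{BK,Aidekon}. Third, for $j\ge1$,
\begin{equation}\label{eq:tail}
c(1+y)e^{-y}\le\P\{M_j\le\tfrac32\log j-y\}\le C(1+y)e^{-y},
\end{equation}
where the upper bound holds for all $y\ge0$ and the lower bound for $0\le y\le\sqrt j$; see \cite[Theorem 4.1 and Lemma 4.2]{Mallein} and \cite{Aidekon}. The last two facts apply because $\E W_1=1$, $\E D_1=0$, and $\sum_{|u|=1}(1+V(u)^2)e^{-V(u)}$ has finite moments of all orders.

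We will usually condition on $\cF_r$. By \eqref{eq:mto}, \eqref{eq:inf} and \eqref{eq:ballot},
\[
\P\{W_r>N^{-1/8}\}\le N^{-1}+N^{1/8}\P\{\uS_r\ge-L\}\le CLN^{-1/24}.
\]
So almost surely, for all large $N$,
\begin{equation}\label{eq:good}
W_r\le N^{-1/8},\quad\text{and hence}\quad V(u)\ge L/8\text{ whenever }|u|=r.
\end{equation}
Suppose that $N$ is large and \eqref{eq:good} holds. Let $|u|=r$, $N\le h\le5N$ and $-3L\le k\le3\log L$. Then \eqref{eq:tail}, with $j=h-r$ and $y=V(u)-k+O(1)\asymp V(u)$, gives
\begin{equation}\label{eq:one}
c\,V(u)e^{k-V(u)}\ind_{\{V(u)\le\sqrt N/2\}}\le\P\{M_h(u)\le\tfrac32L+k\mid\cF_r\}\le C\,V(u)e^{k-V(u)}.
\end{equation}

Finally, for any events $E_N$, the event $E_N\cap\{\P\{E_N\mid\cF_r\}\le L^{-2}\}$ has probability at most $L^{-2}$. Thus, almost surely, if $\P\{E_N\mid\cF_r\}\le L^{-2}$ for all large $N$, then only finitely many $E_N$ occur. We call this the conditional Borel--Cantelli lemma.

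\section{Proof of Theorem \ref{thm:rank}}

By Lemma~\ref{lem:det}, the rank is large when $g(t)$ is small or when many vertices have tall subtrees. We study the two effects separately and then combine them.

\subsection{Early removal of the root}

\begin{lem}\label{lem:late}
Fix $v\in\U$ and let $Z_v=e^{-V(v)}D^v_\infty\in(0,\infty)$. Almost surely, for all large $N$, all $h\in[N,4N]$ and all $|k|\le3\log L$,
\[
\exp(-CZ_ve^k)\le\P\{M_h(v)>\tfrac32L+k\mid\cF_r\}\le\exp(-cZ_ve^k).
\]
\end{lem}
\begin{proof}
The probability equals $\prod(1-q_u)$, where $u$ ranges over generation $r$ of $\U_v$ and $q_u$ is the probability in \eqref{eq:one}. By \eqref{eq:good} and \eqref{eq:one}, each $q_u$ is at most $1/2$ for large $N$. So the product lies between $\exp(-2\sum q_u)$ and $\exp(-\sum q_u)$. By \eqref{eq:Dsplit} and \eqref{eq:good}, $D_r(v)\to Z_v$. The contribution to $D_r$ of the vertices with $V(u)>\sqrt N/2$ has mean $\E[S_r;S_r>\sqrt N/2]\le2r/\sqrt N$. This is summable, so that contribution tends to zero almost surely. Now sum \eqref{eq:one} over $u$.
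\end{proof}

Take $v\in\{o_1,o_2\}$ and $k=2\log L$, and apply a union bound and the conditional Borel--Cantelli lemma. For all large $N$ and all $h\in[N,4N]$, both $o_1$ and $o_2$ have a descendant in generation $h$ by time $t_N(h+2\log L)$. Hence, almost surely, for all large $N$,
\begin{equation}\label{eq:g}
g(t)\ge et-\tfrac32L-2\log L-1\qquad\text{whenever }2N\le et<4N.
\end{equation}

The next lemma turns the lower bound of Lemma~\ref{lem:late} into a frequency. It is a quantitative statement in the spirit of the ergodic theorem of Arguin, Bovier and Kistler \cite{ABK}, whose idea of conditioning on the early evolution we follow. For the size of the largest delays, see Hu \cite{Hu2}.

\begin{lem}\label{lem:freq}
Let $k=k_N$ be deterministic, with $0\le k\le\frac12\log L$. Almost surely, for all large $N$,
\[
\#\{h\in[N,2N):M_h>\tfrac32L+k\}\ge\tfrac12N\exp(-CD_\infty e^k).
\]
\end{lem}
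\begin{proof}
Put $a=\frac32L+k$ and $\beta=\log L$. Call a vertex $z$ \emph{admissible} if $V(z_i)\ge-\beta$ for all $i\le|z|$, and an \emph{$h$-witness} if in addition $|z|=h$ and $V(z)\le a$. Let $G_h$ be the event that there is no $h$-witness, and let $X=N^{-1}\sum_{h\in[N,2N)}\ind_{G_h}$. Always $G_h\supseteq\{M_h>a\}$. By \eqref{eq:inf}, almost surely every vertex is admissible once $N$ is large, and then $NX$ is the count in the statement. Lemma~\ref{lem:late} gives
\[
\E[X\mid\cF_r]\ge\exp(-CD_\infty e^k)=N^{-o(1)}.
\]
It therefore suffices to prove that
\begin{equation}\label{eq:var}
\E\,\mathrm{Var}(X\mid\cF_r)\le CL^3N^{-1/6}.
\end{equation}
Indeed, Chebyshev's inequality and the Borel--Cantelli lemma then show that $|X-\E[X\mid\cF_r]|\le N^{-1/20}$ for all large $N$.

For $|u|=r$, let $E_{h,u}$ be the event that $\U_u$ contains an $h$-witness. Given $\cF_r$, the subtrees of different $u$ are independent. Using $\prod a_u-\prod b_u\le\sum(a_u-b_u)_+$ for numbers in $[0,1]$, we get
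\[
\mathrm{Cov}(\ind_{G_h},\ind_{G_{h'}}\mid\cF_r)\le\sum_{|u|=r}\P\{E_{h,u}\cap E_{h',u}\mid\cF_r\}.
\]
On $E_{h,u}\cap E_{h',u}$, some admissible $w\in\U_u$ is the last common ancestor of an $h$-witness and an $h'$-witness, which may coincide.

Let $w$ be admissible with $|w|=i\le h$, and let $\lambda_h(w)$ be the expected number of $h$-witnesses in $\U_w$ given $\cF_i$. By \eqref{eq:mto} and \eqref{eq:ballot}, and since $(1+\beta+a)e^a\le C(NL)^{3/2}$,
\[
\lambda_h(w)\le C(NL)^{3/2}(1+\beta+V(w))e^{-V(w)}(h-i+1)^{-3/2}.
\]
Given $\cF_i$, the probability that $w$ is such a last common ancestor is at most each of $1$, $\lambda_h(w)$, $\lambda_{h'}(w)$ and, by the Mecke formula, $\lambda_h(w)\lambda_{h'}(w)$. So it is at most $\min(1,\lambda_h(w))\min(1,\lambda_{h'}(w))$. As $\sum_{j\ge1}\min(1,xj^{-3/2})\le3x^{2/3}$, we have
\[
\frac1N\sum_{h\ge i}\min(1,\lambda_h(w))\le CL\,(1+\beta+V(w))^{2/3}e^{-2V(w)/3}.
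\]
Squaring, summing over $w$, and using \eqref{eq:mto} and \eqref{eq:ballot} again,
\begin{align*}
\E\,\mathrm{Var}(X\mid\cF_r)&\le CL^2\sum_{i\ge r}\E\big[(1+\beta+S_i)^{4/3}e^{-S_i/3};\ \uS_i\ge-\beta\big]\\
&\le CL^2(1+\beta)e^{\beta/3}\sum_{i\ge r}i^{-3/2}.
\end{align*}
This proves \eqref{eq:var}.
\end{proof}

\subsection{Size of the surviving set}
Define
\[
A_N(h,k)=A(t_N(h+k),h).
\]
By Lemma~\ref{lem:det} and \eqref{eq:time}, this set plays the role of $R_k$ in continuous time. The next two lemmas are the main steps of the proof.

\begin{lem}\label{lem:upper}
There is an almost surely finite random variable $K$ such that, almost surely, for all large $N$, all $h\in[N,4N]$, all $0\le k\le\frac52\log L$ and all $0\le x\le2L$,
\[
\P\{|A_N(h,k)|\ge x\mid\cF_r\}\le\exp(-x+K\Lambda_k).
\]
\end{lem}

\begin{lem}\label{lem:lower}
For every $\delta>0$ there is $c_\delta>0$ such that, for all large $N$, all $|k|\le\frac12\log L$ and every deterministic set of integers $J\subseteq[N,2N)$ with $|J|\ge N^{3/4}$,
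\[
\P\Big\{\max_{h\in J}|A_N(h,k)|\ge\log|J|+c_\delta\Lambda_k\Big\}\ge1-\delta.
\]
\end{lem}

We postpone their proofs to Sections~\ref{sec:upper} and \ref{sec:lower}, and first deduce the theorem. Fix $k\ge0$ and $z\in\N$. On the event $\{K+1\le z\}$, Lemma~\ref{lem:upper} bounds the conditional probability that $|A_N(h,k)|\ge L+z\Lambda_k$ for some $h\in[N,4N]$ by $4e^{-\Lambda_k}$. So by the conditional Borel--Cantelli lemma, almost surely,
\begin{equation}\label{eq:fixedk}
\max_{h\in[N,4N]}|A_N(h,k)|\le L+O(L^{1/(e+1)})\qquad\text{for each fixed integer }k\ge0.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rank}]
Fix $z\in\N$ and put $x=L+zL^{1/e}$. Suppose that $N$ is large, that $2N\le et<4N$, and that $\rho(t)\ge x+1$. Set
\[
j=\lceil et-\tfrac32L\rceil,\qquad h=g(t),\qquad k=j-h,
\]
so that $t_N(j-1)<t\le t_N(j)$. If $k\le0$, then $\rho(t)\le|A_N(j,0)|$, which contradicts \eqref{eq:fixedk}. Together with \eqref{eq:g}, this shows that $1\le k\le\frac52\log L$ and $N\le h<4N$.

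By the definition of $g(t)$, there is an $i$ such that all vertices of $\cT(t)$ in generation $h+1$ lie in $\U_{o_i}$. Then $A(t,h)\subseteq\{\es\}\cup\U_{o_i}$. Let $i'=1$ if $i\ne1$, and $i'=2$ if $i=1$. Both of the events
\[
E_i=\{|A_N(h,k)\cap\U_{o_i}|\ge x\},\qquad F_i=\{M_{h+1}(o_{i'})>\tfrac32L+k-2\}
\]
occur, the second because $o_{i'}$ has no descendant in generation $h+1$ at time $t_N(j-1)$.

Now regard $h$ and $k$ as deterministic integers in the above ranges. Given $\cF_r$, the events $E_i$, $i\ge1$, are independent, and $E_i$ is independent of $F_i$. By Lemma~\ref{lem:upper}, the union of the $E_i$ has conditional probability at most $\exp(-x+K\Lambda_k)$. This is less than $1/2$ for large $N$, since $\Lambda_k\le L^{0.95}$. For independent events whose union has probability $p\le1/2$, the sum of the probabilities is at most $-\log(1-p)\le2p$. With Lemma~\ref{lem:late} we obtain, for a random $\kappa>0$,
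\[
\sum_i\P\{E_i\cap F_i\mid\cF_r\}\le2\exp(-x+K\Lambda_k-\kappa e^k).
\]
Writing $e^k=wL^{1/e}$, we have
\[
K\Lambda_k-\kappa e^k=(Kw^{1/(e+1)}-\kappa w)L^{1/e}\le K'L^{1/e},
\]
where $K'<\infty$ depends only on $K$ and $\kappa$. On $\{K'+1\le z\}$, the sum of these conditional probabilities over $h$ and $k$ is therefore at most $C\log L\cdot\exp(-L^{1/e})$. By the conditional Borel--Cantelli lemma, almost surely on this event, $\rho(t)<x+1$ for all large $N$ and all $t$ with $2N\le et<4N$. Since $z$ is arbitrary and $\log\log n=L+O(1)$ by \eqref{eq:time}, the upper limit is almost surely finite.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rank}]
Let $\tau=B(o_1)$. The tree $\cT(\tau+t)$ consists of two independent copies $\cT'(t)$ and $\cT''(t)$ of the process, rooted at $\es$ and $o_1$ and joined by an edge. We mark their associated quantities with primes. If $H'(t)<h$, then $g(\tau+t)<h$, and Lemma~\ref{lem:det} gives $\rho(\tau+t)\ge|A''(t,h)|$.

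Fix $\delta>0$, and choose a number $K_\delta$ with $\P\{CD'_\infty+1\le K_\delta\}\ge1-\delta$, where $C$ is the constant of Lemma~\ref{lem:freq}. Then choose $w>0$ so small that
\[
\alpha:=c_\delta w^{1/(e+1)}-K_\delta w>0,
\]
and define $k$ by $e^k=wL^{1/e}$. For large $N$ we have $0\le k\le\frac12\log L$. Let
\[
J=\{h\in[N,2N):H'(t_N(h+k))<h\}.
\]
By \eqref{eq:dict} and Lemma~\ref{lem:freq}, for large $N$ we have $\log|J|\ge L-K_\delta e^k\ge\frac34L$ with probability at least $1-2\delta$. Condition on $\cT'$ and apply Lemma~\ref{lem:lower} to $\cT''$. With probability at least $1-3\delta$, some $h\in J$ satisfies
\[
\rho(\tau+t_N(h+k))\ge|A''_N(h,k)|\ge L-K_\delta e^k+c_\delta\Lambda_k=L+\alpha L^{1/e}.
\]
By Fatou's lemma, this happens for infinitely many $N$ with probability at least $1-3\delta$. At these times $\log\log n=L+O(1)$. So the upper limit is positive with probability at least $1-3\delta$, and $\delta$ is arbitrary.
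\end{proof}

\subsection{Counting tall subtrees}\label{sec:upper}
We prove Lemma~\ref{lem:upper} by bounding an exponential moment close to its critical parameter. The first step is a general inequality for random subtrees.

\begin{lem}\label{lem:mgf}
Let $A$ be a random finite subset of $\U$ that is closed under taking ancestors and lies within a fixed number of generations. Suppose that the sets $A_v=A\cap\U_v$ are independent whenever $v$ ranges over a family of vertices none of which is an ancestor of another. Let $p:\U\to[0,\infty)$ satisfy
\[
\P\{v\in A\}\le p(v)\quad\text{and}\quad\sum_ip(vi)\le p(v)/e\qquad\text{for all }v.
\]
Then for $0<\eta\le1$,
\[
\log\E\,e^{(1-\eta)|A|}\le8\sum_{v\in\U}\min(1,p(v)/\eta).
\]
\end{lem}
\begin{proof}
Put $z=e^{1-\eta}$, $q(v)=p(v)/\eta$ and $\varphi(v)=\E z^{|A_v|}-1$. Since $A_v$ is empty unless $v\in A$,
\begin{equation}\label{eq:rec}
\varphi(v)=z\Big(\prod_i(1+\varphi(vi))-1\Big)+(z-1)\P\{v\in A\}.
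\end{equation}
We claim that $\varphi(v)\le4q(1+5q)$ whenever $q=q(v)\le1/5$. We use induction towards the root, starting from the generations in which $\varphi$ vanishes. As $\sum_iq(vi)\le q/e$, the induction hypothesis gives
\[
s:=\sum_i\varphi(vi)\le\frac{4q}e\Big(1+\frac{5q}e\Big)\le2.1q<1.
\]
Hence
\[
\prod_i(1+\varphi(vi))-1\le s(1+s)\le\frac{4q}e\Big(1+\frac{5q}e\Big)(1+2.1q)\le\frac{4q}e(1+5q).
\]
By \eqref{eq:rec}, $\varphi(v)\le4e^{-\eta}q(1+5q)+2\eta q$. The claim follows from $e^{-\eta}\le1-\eta/2$.

The set $Q=\{v:q(v)>1/5\}$ is finite and closed under taking ancestors. We have $|A|\le|Q|+\sum_v|A_v|$, where the sum is over the vertices outside $Q$ all of whose proper ancestors are in $Q$. The terms of this sum are independent, and $\varphi(v)\le8q(v)$ for each of them. Thus $\log\E z^{|A|}\le|Q|+8\sum_{v\notin Q}q(v)$, which implies the lemma.
\end{proof}

The sum in Lemma~\ref{lem:mgf} will be controlled by a bound of the kind familiar from Nerman's law of large numbers \cite{Nerman}. We give a direct proof. Let $D_*=\sup_{j\ge0}D_j\ge0$.

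\begin{lem}\label{lem:lln}
Almost surely,
\[
\sup_{\zeta\ge1}\ \zeta^{-1/e}\sum_{v\in\U}\min\big(1,\zeta e^{-eB(v)}D^v_*\big)<\infty.
\]
\end{lem}
\begin{proof}
Let $\beta\ge0$. The steps of $S$ are centered and at least $-1$, so
\[
\sum_{|u|=j}(1+\beta+V(u))e^{-V(u)}\ind_{\{V(u_i)\ge-\beta\text{ for all }i\le j\}}
\]
is a nonnegative supermartingale in $j$. It starts from $1+\beta$, and it dominates $D_j$ when $\inf V\ge-\beta$. Taking $\beta=\log y$, the maximal inequality and \eqref{eq:inf} give $\P\{D_*>y\}\le(2+\log y)/y$ for $y\ge1$. In particular $\E D_*^{4/5}<\infty$.

Let $\lambda=2e/5\in(1,2)$ and $\Gamma=\sum_{v\ne\es}e^{-\lambda B(v)}(D^v_*)^{2/5}$. For $U_j=\sum_{|v|=j}e^{-\lambda B(v)}$, summing over the generation of the last common ancestor gives
\[
\E U_j^2=\sum_{i=0}^j(2\lambda)^{-i}\lambda^{-2(j-i)}\le(j+1)\lambda^{-2j}.
\]
Since $D_*^v$ is independent of $\cF_{|v|}$, Minkowski's inequality yields $\|\Gamma\|_2\le\|D_*^{2/5}\|_2\sum_j\|U_j\|_2<\infty$.

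By monotonicity it is enough to consider $\zeta=e^{es}$ with $s\in\N$. As $\min(1,y)\le y^{2/5}$, the sum in the statement is at most
\[
|\cT(s)|+\sum_{v:B(v)>s}e^{-\lambda(B(v)-s)}(D_*^v)^{2/5}.
\]
After splitting at time $s$, the last sum is a sum of $|\cT(s)|$ independent copies of $\Gamma$. By Chebyshev's inequality it exceeds $|\cT(s)|\,\E\Gamma+e^s$ with probability at most $Ce^{-s}$. The Borel--Cantelli lemma and the almost sure bound $|\cT(s)|=O(e^s)$ finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $A=\{v\in A_N(h,k):|v|\le2L\}$. Either $A=A_N(h,k)$ or $A$ contains a path with more than $2L$ vertices. Since $x\le 2L$, it suffices to bound the conditional probability that $|A|\ge x$.

Let $N$ be large, and condition on $\cF_r$, assuming \eqref{eq:good}. By \eqref{eq:dict}, a vertex $v$ with $|v|\le2L$ belongs to $A$ if and only if $M_{h+|v|}(v)\le\frac32L+k-|v|$. So $A\cap\U_v$ is determined by the copies $B^u$ with $u\in\U_v$ and $|u|=r$, and $A$ has the independence property of Lemma~\ref{lem:mgf}. By \eqref{eq:one}, the other hypotheses hold with
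\[
p(v)=C_0e^{k-|v|}D_r(v)\ \text{ for }|v|\le2L,\qquad p(v)=0\ \text{ for }|v|>2L,
\]
where $C_0\ge1$ is an absolute constant.

Take $\eta=\Lambda_k/L\le1$ and $\zeta=C_0e^k/\eta=C_0\Lambda_k^e$. By \eqref{eq:Dsplit},
\[
\sum_v\min(1,p(v)/\eta)\le\sum_v\min\big(1,\zeta e^{-eB(v)}D_*^v\big)+\zeta\,\Xi_N,
\]
where $\Xi_N=\sum_{|v|\le2L}e^{-|v|}V(v)_+W_r(v)$. By Lemma~\ref{lem:lln}, the first term on the right is $O(\Lambda_k)$, uniformly in $N$ and $k$. For the second, \eqref{eq:mto}, the Cauchy--Schwarz inequality and \eqref{eq:ballot} give
\[
\E[\Xi_N;\ \inf V\ge-L]\le\sum_{i\le2L}e^{-i}\,\E[(S_i)_+;\ \uS_r\ge-L]\le CL^{1/2}N^{-1/12}.
\]
So almost surely $\Xi_N\le N^{-1/20}$ for all large $N$. As $\zeta\le C_0L^e$, the second term tends to zero uniformly in $k$.

Lemma~\ref{lem:mgf} now gives $\E[e^{(1-\eta)|A|}\mid\cF_r]\le\exp(K_1\Lambda_k)$ for an almost surely finite $K_1$. Since $\eta x\le2\Lambda_k$, Markov's inequality proves the lemma with $K=K_1+2$.
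\end{proof}

\subsection{Making many subtrees tall at the same time}\label{sec:lower}
For Lemma~\ref{lem:lower}, we first show that a single tree is likely to be unusually tall somewhere in \emph{any} prescribed set of times. For a full interval of generations this is due to A\"id\'ekon and Shi \cite{AS}. We adapt their second moment argument, using leading vertices as in \cite{AR,AF}.

\begin{lem}\label{lem:hit}
There is $c_0\in(0,1)$ such that for all large $N$, all $y\ge0$ and every set of integers $J\subseteq[N,4N]$ with $|J|\ge e^y$,
\[
\P\{M_h\le\tfrac32L-y\text{ for some }h\in J\}\ge c_0.
\]
\end{lem}
\begin{proof}
We may assume that $|J|=\lceil e^y\rceil$. Put $p=e^{-y}\ge1/(4N)$ and $a=\frac32L-y-2$, so that $1\le a\le\frac32L$. Let $\theta_h=(1+a/h)/e$. Call $u$ with $|u|=h$ \emph{leading} if
\[
B(u_i)\ge\theta_hi\ \text{ for all }i\le h,\qquad B(u)\le\theta_h(h+1).
\]
A leading vertex has $V(u)\le a+1+a/h\le\frac32L-y$. Let $X_h$ be the number of leading vertices in generation $h$.

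By Daniels' ballot theorem \cite{Daniels}, the order statistics $b_1<\dots<b_h$ of $h$ uniform points in $[0,h+1]$ satisfy $b_i\ge i$ for all $i$ with probability $1/(h+1)$. Hence, by Stirling's formula,
\[
\E X_h=\theta_h^h\frac{(h+1)^{h-1}}{h!}\asymp e^aN^{-3/2}\asymp p.
\]

Let $h\le h'$ be in $J$. Consider distinct leading vertices $u,u'$ in generations $h,h'$, whose last common ancestor is in generation $i$. Then $i\le h$ and $h'-i\ge\max(1,h'-h)$. Put $x=B(u_i)/\theta_h-i$ and $x'=B(u_i)/\theta_{h'}-i$, so that $0\le x\le x'$. By \eqref{eq:mto} and \eqref{eq:ballot}, the mean number of continuations from $u_i$ to a leading vertex in generation $h'$ is at most
\[
C\psi(h'-i)(1+x')e^{-x'}\le C\psi(h'-i)(1+x)e^{-x},\qquad\text{where }\psi(j)=e^{aj/h'}j^{-3/2}.
\]
For $j\le h'/a$ we have $\psi(j)\le ej^{-3/2}$. On $[h'/a,h']$ the function $\psi$ is convex, and it is at most $Cp$ at both endpoints. Therefore
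\[
\psi(h'-i)\le C\Delta,\qquad\text{where }\Delta=(1+h'-h)^{-3/2}+p.
\]
By the Mecke formula and \eqref{eq:mto}, the expected number of pairs $(u,u')$ is at most
\begin{align*}
C\Delta e^a\sum_{i\le h}\E\big[(1+S_i)e^{-S_i};\ \uS_h\ge0,\ S_h\le1\big]
&\le C\Delta e^a\sum_{i\le h}(i+1)^{-3/2}(h-i+1)^{-3/2}\\
&\le C\Delta p.
\end{align*}
In the first inequality we split according to $\lfloor S_i\rfloor$ and applied \eqref{eq:ballot} before and after time $i$. Including the pairs with $u=u'$, we get $\E[X_hX_{h'}]\le C\Delta p$.

Thus $X=\sum_{h\in J}X_h$ satisfies $\E X\ge c$ and $\E X^2\le C(|J|p+|J|^2p^2)\le C$. Finally, $\P\{X>0\}\ge(\E X)^2/\E X^2$.
\end{proof}

Next we look for a single time at which the excess heights of many independent trees have a large sum. We reveal the trees one at a time, and weight each time exponentially by the excess it has accumulated. For $b\ge0$, let
\[
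\xi(h)=\big(H(t_N(h-b))-h\big)_+ .
\]
By \eqref{eq:dict}, for $y\in\N$ we have $\xi(h)\ge y$ if and only if $M_{h+y}\le\frac32L-b-y$. So for integers $1\le y\le L$ and sets of integers $I\subseteq[N,2N)$, Lemma~\ref{lem:hit} applied to $I+y$ shows that
\begin{equation}\label{eq:hit}
|I|\ge e^{b+y}\quad\Longrightarrow\quad\P\Big\{\max_{h\in I}\xi(h)\ge y\Big\}\ge c_0.
\end{equation}

\begin{lem}\label{lem:legs}
There are $c_1,c_2\in(0,1)$ such that the following holds for all large $N$. Let $\ell\in\N$ and $b\ge0$ satisfy $\ell e^b\le c_1L$, and let $J\subseteq[N,2N)$ be a set of at least $N^{3/4}$ integers. If $\xi_0,\dots,\xi_\ell$ are independent copies of $\xi$, then
\[
\P\Big\{\max_{h\in J}\sum_{i=0}^\ell\xi_i(h)\ge\log|J|+c_2\ell-3\log L\Big\}\ge c_2.
\]
\end{lem}
\begin{proof}
Let $Y=\lceil16e^{b+1}/c_0\rceil$, and choose $c_1$ so small that $\ell e^b\le c_1L$ implies $\ell Y+b\le L/2$. For $0\le i\le\ell$ define
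\[
x_i(h)=\sum_{j=1}^i\min(\xi_j(h),Y),\qquad \Phi_i=\sum_{h\in J}e^{x_i(h)}.
\]
Then $|J|=\Phi_0\le\Phi_1\le\dots\le\Phi_\ell$. We claim that for $i<\ell$,
\begin{equation}\label{eq:growth}
\P\{\Phi_{i+1}\ge e\,\Phi_i\mid\xi_1,\dots,\xi_i\}\ge c_0/4.
\end{equation}

Condition on $\xi_1,\dots,\xi_i$, and give each $h\in J$ the weight $e^{x_i(h)}$. For each $y\in\{1,\dots,Y\}$, cut every level set of $x_i$ into as many disjoint \emph{$y$-blocks} of size $\lceil e^{b+y}\rceil$ as possible. For each $y$, the elements left over have total weight at most
\[
\sum_{x=0}^{iY}e^{x}e^{b+Y}\le2e^{\ell Y+b}\le2\sqrt N\le\Phi_i/2.
\]
Say that a $y$-block is \emph{hit} if it contains an $h$ with $\xi_{i+1}(h)\ge y$. Let $\Sigma$ be the sum, over all $y$, of the weights of the $y$-blocks that are hit. Then $\Sigma\le Y\Phi_i$, and by \eqref{eq:hit} the conditional mean of $\Sigma$ is at least $c_0Y\Phi_i/2$. So $\Sigma\ge c_0Y\Phi_i/4$ with conditional probability at least $c_0/4$.

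On the other hand, a $y$-block containing $h$ has weight at most $2e^{b+y+x_i(h)}$. Hence
\[
\Sigma\le2e^b\sum_{h\in J}e^{x_i(h)}\sum_{y=1}^{\min(\xi_{i+1}(h),Y)}e^y\le4e^b\,\Phi_{i+1}.
\]
By the choice of $Y$, this proves \eqref{eq:growth}.

The number of $i<\ell$ with $\Phi_{i+1}\ge e\Phi_i$ is at most $\ell$ and has mean at least $c_0\ell/4$. So with probability at least $c_0/8$,
\begin{equation}\label{eq:Phi}
\log\Phi_\ell\ge\log|J|+c_0\ell/8.
\end{equation}

It remains to use $\xi_0$. The function $x_\ell$ takes integer values in $[0,L/2]$. Hence it has a level set $I=\{h\in J:x_\ell(h)=x\}$ with $e^x|I|\ge\Phi_\ell/L$. In particular $|I|\ge N^{1/4}/L$. Since $b\le\log L$, the integer $y=\lfloor\log|I|-b\rfloor$ lies in $[1,L]$. By \eqref{eq:hit}, given $\xi_1,\dots,\xi_\ell$, with probability at least $c_0$ some $h\in I$ has $\xi_0(h)\ge y$. For this $h$,
\[
\sum_{i=0}^\ell\xi_i(h)\ge x+y\ge\log\Phi_\ell-\log L-b-1\ge\log\Phi_\ell-3\log L.
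\]
Together with \eqref{eq:Phi}, this proves the lemma with $c_2=c_0^2/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Choose $m\in\N$ with $(1-c_2)^m\le\delta/2$, and let $\eta=\min(c_1,\delta/(4m))$. In the stated range of $k$ we have $L^{1/8}\le\Lambda_k\le L^{1/2}$. Define
\[
\ell=\lfloor\eta\Lambda_k\rfloor,\qquad b=\log(c_1L/\ell),\qquad s=(b+k)/e.
\]
For large $N$ we have $\ell\ge1$ and $b\ge0$. Moreover $e^{es}=c_1\Lambda_k^{e+1}/\ell\ge\Lambda_k^e$, so $e^s\ge\Lambda_k$. Since $|\cT(s)|$ is geometric with mean $e^s$,
\[
\P\{|\cT(s)|<m(\ell+1)\}\le m(\ell+1)e^{-s}\le2m\eta\le\delta/2.
\]

Split the process at time $s$. At time $t_N(h+k)$ each copy has been growing for time $t_N(h-b)$. If $\xi$ is the function associated with a copy, then the first $\xi(h)$ vertices on a longest path from its root belong to $A_N(h,k)$. The copies are disjoint, so these contributions add up.

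When $|\cT(s)|\ge m(\ell+1)$, apply Lemma~\ref{lem:legs} to $m$ disjoint groups of $\ell+1$ copies. Altogether, with probability at least $1-\delta$,
\[
\max_{h\in J}|A_N(h,k)|\ge\log|J|+c_2\ell-3\log L.
\]
For large $N$ the right side is at least $\log|J|+c_2\eta\Lambda_k/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:size}}
\begin{proof}
By \eqref{eq:time}, there is an almost surely finite integer $K_0\ge0$ such that, with $n=|\cT(t)|$,
\begin{equation}\label{eq:K0}
\big|et-\tfrac32L-m_n\big|\le K_0\qquad\text{for all large $N$ and all $t$ with }N\le et\le3N.
\end{equation}

For the upper bound, given a large $t$, choose $N$ with $3N/2\le et<3N$ and put $h=m_n-k\in[N,4N]$. By \eqref{eq:K0}, $t\le t_N(h+k+K_0)$. So $R_k(T_n)\subseteq A_N(h,k+K_0)$ by Lemma~\ref{lem:det}. As \eqref{eq:fixedk} holds almost surely for all nonnegative integers at once, and $\log\log n=L+O(1)$, the upper limit is finite.

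For the lower bound, apply Lemma~\ref{lem:lower} with $J$ the set of all integers in $[N,2N)$. Fatou's lemma, with $\delta$ arbitrarily small, shows that almost surely, for every integer $k'$,
\begin{equation}\label{eq:lowk}
\limsup_{N\to\infty}\ L^{-1/(e+1)}\Big(\max_{h\in[N,2N)}|A_N(h,k')|-L\Big)>0.
\end{equation}
Take $k'=k-K_0$. For large $N$ and $h\in[N,2N)$, let $t=t_N(h+k')$ and $n=|\cT(t)|$. By \eqref{eq:K0}, $m_n-k\le h$, so $R_k(T_n)\supseteq\cT(t)^{(h)}$. By \eqref{eq:g},
\[
g(t)\ge et-\tfrac32\log t-O(\log\log t)\ge h-O(\log L).
\]
Lemma~\ref{lem:det} therefore gives $|R_k(T_n)|\ge|A_N(h,k')|-O(\log L)$, and \eqref{eq:lowk} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:center}}
\begin{proof}
View each edge as a segment of length one. All longest paths in a finite tree have the same midpoint, the \emph{center}. It is the unique point whose largest distance to a vertex is smallest. It is either a vertex or the midpoint of an edge, and when it is a vertex, that vertex is the sole last survivor of leaf stripping. When a leaf is added, either an old longest path remains longest, or a new longest path extends an old one by an edge. So the center moves by at most $1/2$.

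It suffices to show that for each $v\ne\es$, almost surely, the center of $\cT(t)$ lies in the subtree of $v$ at arbitrarily large times. For then, given any $w\in\U$, the center travels between the subtrees of $w1$ and $w2$ infinitely often, and it stops at $w$ on each trip.

Fix $v\ne\es$ and $m\in\N$. Let $H^-(t)\le H(t)$ be the height of $\cT(t)\setminus\U_v$, and let
\[
J=\{h\in[N,2N):H^-(t_N(h))<h+L/4\}.
\]
By \eqref{eq:dict} and \eqref{eq:tail}, each $h\in[N,2N)$ lies outside $J$ with probability at most $CLN^{-1/4}$. So with probability tending to one, $|J|\ge N/2$ and $eB(vm)\le L/8$. The copies $B^{v1},\dots,B^{vm}$ are independent of each other and of $(J,B(vm))$.

Let $j=\lceil L/2\rceil$, and apply Lemma~\ref{lem:hit} to each of these copies, with the set $J+j$ and with $y=j+L/8$. By \eqref{eq:dict}, with probability at least $1-(1-c_0)^m-o(1)$ there are $h\in J$ and $i\le m$ such that $H_{vi}(t_N(h))\ge h+L/2$. For large $N$, at the time $t=t_N(h)$ we then have
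\[
H_v(t)>|v|+H^-(t).
\]
So every vertex is within distance $H_v(t)$ of $v$. Any point outside the subtree of $v$ is farther than this from a deepest descendant of $v$. Hence the center lies in the subtree of $v$.

By Fatou's lemma, this happens for infinitely many $N$ with probability at least $1-(1-c_0)^m$. Letting $m\to\infty$ proves the theorem.
\end{proof}

\end{document}
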